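\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Logarithmic State Rate for Gaussian PDE Solvers:\\
A Short Proof by Deconvolution and Quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Zuazua's analysis of the equation \(-\Delta u+u=f\) on \(\R^d\),
solved by minimizing the energy over sums of \(P\) Gaussians of fixed
variance. He proved that minimizing parameters can diverge, and that under a
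moment condition the states nevertheless approach \(u\) in \(H^1\) at the
rate \((\log P)^{-1/2}\).

We prove this rate in two elementary steps: cap the inverse of the Gaussian
Fourier multiplier, and replace the resulting convolution by a Riemann sum.
The argument needs no spectral theory, exponentially weighted spaces or
moment equations, and it removes the moment condition on \(\nabla u\).
Nonattainment and parameter escape follow together from one further Fourier
inequality.

Two independent complements show that the logarithm is optimal for weights of
polynomial size, but not for unrestricted weights.
\end{abstract}

\section{Introduction}

\subsection{Problem formulation and main results}

A variational neural solver minimizes a PDE energy over a parametrized family
of functions. A bound on the energy controls these functions, but may say
nothing about their parameters. Zuazua \cite{Z} named this the
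\emph{coercivity gap} and studied it for the classes
\[
\M_P:=\Bigl\{\sum_{j=1}^P w_jG(\cdot-x_j):\ w_j\in\R,\ x_j\in\R^d\Bigr\},
\qquad G(x):=(4\pi)^{-d/2}e^{-|x|^2/4}.
\]
To state his main quantitative result, introduce the weighted norms
\[
\|v\|_{L^2_1}^2:=\int_{\R^d}(1+|x|^2)|v|^2\dd x,
\qquad
\|v\|_{H^1_1}^2:=\|v\|_{L^2_1}^2+\|\nabla v\|_{L^2_1}^2 .
\]
Theorem~5.5 of \cite{Z} asserts that, for \(u\in H^1_1\cap H^2\) and
\(P\ge2\),
\begin{equation}\label{eq:Z}
\inf_{v\in\M_P}\|u-v\|_{H^1}
\le\frac{C_d}{\sqrt{\log(2+P)}}\bigl(\|u\|_{H^1_1}+\|u\|_{H^2}\bigr),
\end{equation}
and that relaxed minimizers and near-minimizers of the elliptic energy inherit
this rate.

The original proof has three parts. A smooth cutoff places \(u\) in a Sobolev
space with weight \(e^{|x|^2/4}\). The localized function is then expanded in
eigenfunctions of \(-\Delta-\frac12x\cdot\nabla\); this uses their
completeness and a weighted elliptic estimate comparing spectral and Sobolev
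norms. Finally, the truncated expansion is approximated by colliding
Gaussians, through unisolvent nodes, a multivariate Vandermonde system and
Taylor's formula.

We use none of these. An element of \(\M_P\) is a discrete convolution with
\(G\), so we solve \(G*g\approx u\) and discretize the integral. Matching the
frequencies \(|\xi|^2\le\log t\) leaves an error of order
\((\log t)^{-1/2}\) and enlarges \(g\) by at most a power of \(t\). A Riemann
sum gains a power of \(P\). It is therefore enough to take for \(t\) a small
power of \(P\).

We obtain the following.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Estimate \eqref{eq:Z} holds with the smaller norm \(\|u\|_{L^2_1}\) in
place of \(\|u\|_{H^1_1}\), for an explicit linear scheme on a fixed grid
(Theorem~\ref{thm:rate}). The proof of this theorem is the main content of the
paper.
\item The state estimates of \cite[Theorem~5.1 and Corollary~5.7]{Z} follow,
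without Wiener's Tauberian theorem or a weighted gradient estimate
(Corollary~\ref{cor:states}).
\item The nonattainment and escape statements of \cite[Theorem~4.2]{Z} follow
from one lower bound, without a compactness argument
(Theorem~\ref{thm:escape}).
\end{enumerate}

\subsection{Literature review}

The model, the statements reproved here, and the passage from approximation
error to state error are taken from \cite{Z}. Difference quotients were used
earlier in \cite{MKC} to show that network classes are not closed in Sobolev
spaces. Fern\'andez \cite{F} and Fern\'andez and Zuazua \cite{FZ} have since
studied the closure of \(\M_P\) and attainment in it, and \cite{F} also treats
the divergence of the weights near a missing limit. Their main results concern
fixed \(P\). We know of no earlier proof of \eqref{eq:Z} besides the one in
\cite{Z}.

Both steps of our proof are classical devices. Capping the inverse multiplier
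is a standard regularization of the backward heat equation; see \cite{S}.
Riemann sums of convolutions underlie the density theorem of Park and Sandberg
\cite{PS}. Division by the Fourier transform of the kernel, followed by
quadrature, appears in the work of Mhaskar and Micchelli \cite{MM} on periodic
networks. The closest construction is that of Hangelbroek and Ron \cite{HR},
who deconvolve a band-limited function by the Gaussian and sample the result on
a truncated lattice. Logarithmic rates for approximating Sobolev functions from
balls of a Gaussian reproducing kernel space are due to Smale and Zhou
\cite{SZ}. What we add is the observation that the capped multiplier preserves
\(L^2_1\) at polynomial cost, after which the crudest quadrature proves
\eqref{eq:Z}.

\subsection{Structure of the paper}

Section~\ref{sec:model} fixes the notation, and Section~\ref{sec:escape}
treats nonattainment. The rate is proved in Section~\ref{sec:rate}, which
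depends only on Section~\ref{sec:model}. Section~\ref{sec:scope} and
Appendix~\ref{app:algebraic} concern sharpness and play no part in the proofs
of (i)--(iii).

\section{The elliptic model and its Fourier description}
\label{sec:model}

States are real-valued functions on \(\R^d\). The positive constants
\(C_d,c_d\) depend only on \(d\) and may change from line to line. For
\(f\in H^{-1}\), let \(u\in H^1\) solve
\begin{equation}\label{eq:pde}
-\Delta u+u=f\qquad\text{in }\R^d,
\end{equation}
and put
\[
J(v):=\tfrac12\|v\|_{H^1}^2-\langle f,v\rangle,
\qquad I_P:=\inf_{v\in\M_P}J(v),
\qquad \delta_P(u):=\inf_{v\in\M_P}\|u-v\|_{H^1}.
\]
Because \(\langle f,v\rangle=(u,v)_{H^1}\), completing the square gives
\begin{equation}\label{eq:energy}
J(v)-J(u)=\tfrac12\|v-u\|_{H^1}^2,
\qquad I_P-J(u)=\tfrac12\delta_P(u)^2.
\end{equation}

We write \(\widehat v(\xi)=\int e^{-ix\cdot\xi}v(x)\dd x\), so that
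\(\widehat G(\xi)=e^{-|\xi|^2}\), and use the Sobolev norms
\[
\|v\|_{H^s}^2=(2\pi)^{-d}\int_{\R^d}(1+|\xi|^2)^s|\widehat v|^2\dd\xi .
\]
By Plancherel's identity,
\(\|v\|_{L^2_1}^2=(2\pi)^{-d}\int(|\widehat v|^2+|\nabla\widehat v|^2)\dd\xi\).
For a Lipschitz function \(m\), the product rule
\(\nabla(m\widehat v)=m\nabla\widehat v+\widehat v\,\nabla m\) therefore
shows that
\begin{equation}\label{eq:multiplier}
\widehat g=m\widehat v,\quad |m|\le A,\quad |\nabla m|\le A\ \text{ a.e.}
\qquad\Longrightarrow\qquad
\|g\|_{L^2_1}\le2A\|v\|_{L^2_1}.
\end{equation}

\section{Nonattainment and escape of the weights}
\label{sec:escape}

Every mixture \(v=\sum_jw_jG(\cdot-x_j)\) satisfies
\begin{equation}\label{eq:envelope}
|\widehat v(\xi)|\le We^{-|\xi|^2},
\qquad W:=\sum_j|w_j|,
\end{equation}
regardless of the number and position of its centers. We apply this to the
example of \cite{Z}.

\begin{theorem}[Nonattainment and escape]
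\label{thm:escape}
Let \(u=\partial_1G\), which solves \eqref{eq:pde} for the Schwartz function
\(f=(1-\Delta)\partial_1G\), and let \(P\ge2\). Then \(I_P=J(u)\), and this
value is approached by two neurons with distinct centers and nonzero weights.
It is not attained in \(\M_P\). Along every minimizing sequence of parameters,
\(W\to\infty\); in particular, the parameter norm diverges.
\end{theorem}

\begin{proof}
The pair \(q_h=[G(\cdot+he_1)-G(\cdot-he_1)]/(2h)\) has Fourier transform
\(ih^{-1}\sin(h\xi_1)\widehat G\). By dominated convergence, \(q_h\to u\) in
\(H^1\) as \(h\downarrow0\), so \(I_P=J(u)\). On the other hand,
\(|\widehat u|=|\xi_1|e^{-|\xi|^2}\), so \eqref{eq:energy} and
\eqref{eq:envelope} give, for every mixture \(v\),
\[
J(v)-J(u)\ge\frac{1}{2(2\pi)^d}
\int_{\R^d}(|\xi_1|-W)_+^2\,e^{-2|\xi|^2}\dd\xi .
\]
The right-hand side is a strictly positive, nonincreasing function of \(W\).
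Thus the left-hand side never vanishes, and it tends to zero only if
\(W\to\infty\).
\end{proof}

\section{Quantitative approximation and state convergence}
\label{sec:rate}

\subsection{Deconvolution and quadrature}

Since \(\|u\|_{L^2_1}\le\|u\|_{H^1_1}\), the next theorem contains
\eqref{eq:Z}.

\begin{theorem}[Whole-space rate on a fixed grid]
\label{thm:rate}
For \(u\in L^2_1\cap H^2\) and \(P\ge2\) there is \(v\in\M_P\) such that
\begin{equation}\label{eq:rate}
\|u-v\|_{H^1}
\le\frac{C_d}{\sqrt{\log(2+P)}}\bigl(\|u\|_{L^2_1}+\|u\|_{H^2}\bigr).
\end{equation}
Its centers depend only on \(P\) and \(d\), and its weights are linear in
\(u\).
\end{theorem}

\begin{proof}
Define \(R>1\) by \(R^{2+d/2}=P^{1/d}\). Divide \(Q=[-R,R]^d\) into
\(\lfloor P^{1/d}\rfloor^d\le P\) equal cubes \(Q_j\), with centers \(x_j\)
and side \(h=2R/\lfloor P^{1/d}\rfloor\le4R^{-1-d/2}\). Set
\begin{equation}\label{eq:scheme}
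m(\xi):=\min\{e^{|\xi|^2},R^{1/4}\},
\qquad \widehat g:=m\widehat u,
\qquad v:=\sum_j\Bigl(\int_{Q_j}g\dd y\Bigr)G(\cdot-x_j).
\end{equation}
As \(m\) is real and even, \(g\) is real and \(v\in\M_P\).

\smallskip\noindent
\emph{Step 1: deconvolution.}
The Fourier transform of \(u-G*g\) is \((1-m\widehat G)\widehat u\). The
factor \(1-m\widehat G\) lies in \([0,1]\) and vanishes for
\(|\xi|^2\le\frac14\log R\). Hence
\begin{equation}\label{eq:deconvolution}
\|u-G*g\|_{H^1}\le\frac{2}{\sqrt{\log R}}\,\|u\|_{H^2}.
\end{equation}
Inside that ball,
\(|\nabla m|=2|\xi|e^{|\xi|^2}\le R^{1/4}\sqrt{\log R}\le R^{1/2}\), and
outside it \(m\) is constant. So \eqref{eq:multiplier} gives
\begin{equation}\label{eq:cost}
\|g\|_{L^2_1}\le2R^{1/2}\|u\|_{L^2_1}.
\end{equation}

\smallskip\noindent
\emph{Step 2: quadrature.}
We have
\[
G*g-v=G*(g\mathbf 1_{\R^d\setminus Q})
+\sum_j\int_{Q_j}g(y)\bigl[G(\cdot-y)-G(\cdot-x_j)\bigr]\dd y .
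\]
Since \((1+|\xi|^2)\widehat G^2\le1\), the first term has \(H^1\)-norm at
most
\[
\|g\|_{L^2(\R^d\setminus Q)}\le R^{-1}\|g\|_{L^2_1}.
\]
Since \(|e^{-iy\cdot\xi}-e^{-ix_j\cdot\xi}|\le|y-x_j||\xi|\), each bracket
has \(H^1\)-norm at most \(|y-x_j|\,\|G\|_{H^2}\le C_dh\). By the triangle and
Cauchy--Schwarz inequalities, the sum has \(H^1\)-norm at most
\[
C_dh\int_Q|g|\dd y\le C_dh\,(2R)^{d/2}\|g\|_{L^2}\le C_dR^{-1}\|g\|_{L^2}.
\]
Thus \(\|G*g-v\|_{H^1}\le C_dR^{-1}\|g\|_{L^2_1}\). Together with
\eqref{eq:deconvolution} and \eqref{eq:cost}, this yields
\[
\|u-v\|_{H^1}
\le\frac{2}{\sqrt{\log R}}\,\|u\|_{H^2}+\frac{C_d}{\sqrt R}\,\|u\|_{L^2_1}.
\]
Estimate \eqref{eq:rate} follows because, for \(P\ge2\),
\[
R\ge\log R=\frac{\log(P^2)}{d(d+4)}\ge\frac{\log(2+P)}{d(d+4)}. \qedhere
\]
\end{proof}

\subsection{Relaxed states and near-minimizers}

The energy identity transfers the rate to minimizing states, exactly as in
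\cite{Z}.

\begin{corollary}[State convergence and its rate]
\label{cor:states}
Let \(f\in H^{-1}\), with solution \(u\). Let \(u_P\) be a weak
\(H^1\)-accumulation point of a minimizing sequence for \(J\) in \(\M_P\), and
let \(v_P\in\M_P\) satisfy \(J(v_P)\le I_P+\varepsilon_P\). Then
\begin{equation}\label{eq:states}
\|u_P-u\|_{H^1}\le\delta_P(u),
\qquad
\|v_P-u\|_{H^1}^2\le\delta_P(u)^2+2\varepsilon_P,
\end{equation}
and \(\delta_P(u)\to0\) as \(P\to\infty\). If \(f\in L^2_1\) and \(P\ge2\),
then
\begin{equation}\label{eq:source}
\delta_P(u)\le\frac{C_d}{\sqrt{\log(2+P)}}\,\|f\|_{L^2_1}.
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{eq:energy}, the distance to \(u\) tends to \(\delta_P(u)\) along a
minimizing sequence. Weak lower semicontinuity of the norm gives the first
bound in \eqref{eq:states}, and the second is immediate from
\eqref{eq:energy}. For \(\varphi\in C_c^\infty\) we have
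\(\delta_P(u)\le\|u-\varphi\|_{H^1}+\delta_P(\varphi)\), and
\(\delta_P(\varphi)\to0\) by Theorem~\ref{thm:rate}. By density,
\(\delta_P(u)\to0\).

Finally, \(\widehat u=(1+|\xi|^2)^{-1}\widehat f\). If \(f\in L^2_1\), then
\(\|u\|_{H^2}=\|f\|_{L^2}\), and \eqref{eq:multiplier} with \(A=1\) gives
\(\|u\|_{L^2_1}\le2\|f\|_{L^2_1}\). Theorem~\ref{thm:rate} now yields
\eqref{eq:source}.
\end{proof}

This completes the proofs of (i)--(iii).

\section{Scope and limitations of the logarithmic rate}
\label{sec:scope}

The weights in \eqref{eq:scheme} have polynomial size:
\[
W\le\int_Q|g|\dd y\le(2R)^{d/2}R^{1/4}\|u\|_{L^2}
\le2^{d/2}P^{1/d}\|u\|_{L^2}.
\]
No scheme with this property has a better uniform rate, even with free centers
and the stronger norm of \eqref{eq:Z}.

\begin{proposition}[Lower bound under a weight constraint]
\label{prop:lower}
For each sufficiently large \(M\) there is \(u\) with
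\(\|u\|_{H^1_1}+\|u\|_{H^2}\le1\) such that every finite mixture \(v\) with
\(W\le M\) satisfies \(\|u-v\|_{H^1}\ge c_d(\log M)^{-1/2}\).
\end{proposition}

\begin{proof}
Fix a smooth, real, even function \(\psi\), supported in the unit ball, with
\(\|\psi\|_{L^2}=1\). Put \(\rho=1+\sqrt{2\log M}\ge2\) and
\[
\widehat u(\xi)=\rho^{-2}\bigl[\psi(\xi-\rho e_1)+\psi(\xi+\rho e_1)\bigr].
\]
The support \(S\) of \(\widehat u\) has measure at most \(C_d\), and
\(\rho-1\le|\xi|\le\rho+1\) on it. Plancherel's identity gives
\(\|u\|_{H^1_1}+\|u\|_{H^2}\le C_d\), while \eqref{eq:envelope} gives
\(|\widehat v|\le1/M\) on \(S\). For large \(M\), therefore,
\[
\|u-v\|_{H^1}\ge c_d\rho\,\|\widehat u-\widehat v\|_{L^2(S)}
\ge c_d\rho\,(\rho^{-2}-C_d/M)\ge c_d/\rho .
\]
It remains to normalize \(u\). Multiplying \(\psi\) by a small constant
depending on \(d\) does so, and changes only the constants above.
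\end{proof}

\begin{remark}[Unrestricted weights]
Section~9 of \cite{Z} asks whether the logarithmic loss is intrinsic to
\(\M_P\). It is not: Appendix~\ref{app:algebraic} gives the rate
\(P^{-1/(2d)}\) under the hypotheses of \eqref{eq:Z}. By
Proposition~\ref{prop:lower}, attaining that rate uniformly requires
\(W\ge\exp(c_dP^{1/d})\) for some targets when \(P\) is large. We prove no
lower bound for unrestricted weights.
\end{remark}

\section{Conclusion}

Parameter escape and the logarithmic rate have a common explanation. A mixture
of total weight \(W\) is negligible at frequencies well beyond
\(\sqrt{\log W}\), and so cannot approach \(\partial_1G\) while \(W\) stays
bounded. Conversely, frequencies up to a small multiple of \(\sqrt{\log P}\)
can be deconvolved at a cost that a Riemann sum with \(P\) terms absorbs.

\appendix
\section{An algebraic rate for unrestricted weights}
\label{app:algebraic}

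This complement keeps the colliding Gaussians of \cite{Z}, but expands in the
unweighted space \(L^2\). Hermite expansion followed by finite differences is
the method of Calcaterra and Boldt \cite{CB}; see also \cite[Section~2.3]{FZ}
for the differences. Algebraic rates for Gaussian networks on Hermite
smoothness classes go back to Mhaskar; see \cite{MP}. The point here is to
reach the \(H^1\)-norm with only one moment.

\begin{proposition}[Algebraic rate]
For \(u\in H^1_1\cap H^2\) and \(P\ge1\),
\[
\delta_P(u)\le C_dP^{-1/(2d)}\bigl(\|u\|_{H^1_1}+\|u\|_{H^2}\bigr).
\]
\end{proposition}

\begin{proof}
In this proof \(x_j\) denotes the \(j\)th coordinate. Let
\(a_j=\partial_j+x_j/2\) and \(a_j^*=-\partial_j+x_j/2\). We use the following
classical facts \cite[Section~1.1]{T}, after a dilation. The Hermite functions
\(\phi_\alpha=(\alpha!)^{-1/2}(a^*)^\alpha G/\|G\|_{L^2}\) form an orthonormal
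basis of \(L^2\), and
\[
a_j\phi_\alpha=\sqrt{\alpha_j}\,\phi_{\alpha-e_j},
\qquad
a_j^*\phi_\alpha=\sqrt{\alpha_j+1}\,\phi_{\alpha+e_j}.
\]
Those with \(|\alpha|\le L\) span \(\{p(\partial)G:\deg p\le L\}\). Let
\(\Pi_L\) be the \(L^2\)-projection onto this space, with \(\Pi_{-1}=0\). For
\(z\in H^1\cap L^2_1\), integration by parts against \(\phi_\alpha\) gives
\[
\sum_\alpha|\alpha|\,(z,\phi_\alpha)_{L^2}^2=\sum_j\|a_jz\|_{L^2}^2,
\qquad a_j\Pi_Lz=\Pi_{L-1}a_jz,
\qquad a_j^*\Pi_Lz=\Pi_{L+1}a_j^*z.
\]

Take \(n=\lfloor P^{1/d}\rfloor\) and the Fej\'er mean
\(S_n=\frac1n\sum_{L=0}^{n-1}\Pi_L\). The coefficients of \(z-S_nz\) are those
of \(z\) multiplied by \(\min\{|\alpha|/n,1\}\le(|\alpha|/n)^{1/2}\). The first
identity thus gives
\begin{equation}\label{eq:fejer}
\|z-S_nz\|_{L^2}\le C_dn^{-1/2}\bigl(\|z\|_{H^1}+\|z\|_{L^2_1}\bigr).
\end{equation}
Since \(2\partial_j=a_j-a_j^*\), summing the other two over \(L\) gives
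\[
S_n\partial_ju-\partial_jS_nu
=\frac1{2n}\bigl[\Pi_{n-1}a_ju+(\Pi_n-\Pi_0)a_j^*u\bigr],
\]
which has \(L^2\)-norm at most \(C_dn^{-1}\|u\|_{H^1_1}\). Applying
\eqref{eq:fejer} to \(u\) and to each \(\partial_ju\), we obtain
\[
\|u-S_nu\|_{H^1}\le C_dn^{-1/2}\bigl(\|u\|_{H^1_1}+\|u\|_{H^2}\bigr).
\]

Write \(S_nu=p(\partial)G\) with \(\deg p<n\), and replace each \(\partial_j\)
by the forward difference quotient of step \(h\). The result is a combination
of the \(n^d\le P\) translates \(G(\cdot+h\beta)\),
\(\beta\in\{0,\dots,n-1\}^d\). The symbols \((e^{ih\xi_j}-1)/h\) tend to
\(i\xi_j\) and are bounded by \(|\xi_j|\), so this combination converges to
\(S_nu\) in \(H^1\) as \(h\downarrow0\). Hence
\(\delta_P(u)\le\|u-S_nu\|_{H^1}\), and \(n\ge P^{1/d}/2\) finishes the proof.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{CB}
C.~Calcaterra and A.~Boldt,
\emph{Approximating with Gaussians}, arXiv:0805.3795 (2008).

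\bibitem{F}
D.~Fern\'andez,
\emph{Singular parameters and missing limits in neural PDE solvers},
arXiv:2610.06770 (2026).

\bibitem{FZ}
D.~Fern\'andez and E.~Zuazua,
\emph{Adaptive Gaussian approximation of elliptic problems},
arXiv:2612.04331 (2026).

\bibitem{HR}
T.~Hangelbroek and A.~Ron,
\emph{Nonlinear approximation using Gaussian kernels},
J. Funct. Anal. 259 (2010), 203--219.

\bibitem{MKC}
S.~Mahan, E.~J. King and A.~Cloninger,
\emph{Nonclosedness of sets of neural networks in Sobolev spaces},
Neural Networks 137 (2021), 85--96.

\bibitem{MM}
H.~N. Mhaskar and C.~A. Micchelli,
\emph{Degree of approximation by neural and translation networks with a single
hidden layer}, Adv. in Appl. Math. 16 (1995), 151--183.

\bibitem{MP}
H.~N. Mhaskar and T.~Poggio,
\emph{Deep vs.\ shallow networks: an approximation theory perspective},
arXiv:1608.03287 (2016).

\bibitem{PS}
J.~Park and I.~W. Sandberg,
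\emph{Universal approximation using radial-basis-function networks},
Neural Comput. 3 (1991), 246--257.

\bibitem{S}
T.~I. Seidman,
\emph{Optimal filtering for the backward heat equation},
SIAM J. Numer. Anal. 33 (1996), 162--170.

\bibitem{SZ}
S.~Smale and D.-X. Zhou,
\emph{Estimating the approximation error in learning theory},
Anal. Appl. 1 (2003), no.~1.

\bibitem{T}
S.~Thangavelu,
\emph{Lectures on Hermite and Laguerre Expansions},
Princeton University Press, 1993.

\bibitem{Z}
E.~Zuazua,
\emph{The coercivity gap in neural PDE solvers: parameter escape and state
convergence}, arXiv:2606.04018 (2026).

\end{thebibliography}
\end{document}
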